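# Long Disjunctions of a VC Linear Family Have Compression Schemes of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of sets is VC linear under disjunctions if its $m$-fold unions have VC dimension $O(m)$. Johnson proved this for all families definable in modules, and proved that stable families have compression schemes of finite size. He also observed that the $m$-fold unions can have schemes of size $O(m)$ only if their VC dimension is $O(m)$.

We prove that this necessary condition is sufficient. Stability is not needed, the domain is arbitrary, and the scheme keeps an unordered labeled subsample and nothing else.

More precisely, suppose a family has VC dimension at most $d$, and its $j$-fold unions have VC dimension at most $Kj$ for all $j\le m$, where $K\ge1$. Then its $m$-fold unions have a compression scheme of size at most $C_dK^6m$. In particular, the $m$-fold disjunctions and conjunctions of any fixed formula in a module, or in any one-based stable theory, compress to $O(m)$ examples.

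## 0.1 Preface

Johnson's thesis [11] contains two general theorems on definable families. Every formula in a module is VC linear [11, Theorem 2.2.1], and every stable formula has a compression scheme of finite size [11, Theorem 3.2.6]. The size given by the second theorem is not related to VC dimension. The two subjects meet in [11, §3.5], which leads to the following question.

* For which families do the $m$-fold unions have compression schemes of size $O(m)$?

A scheme of size $k$ forces VC dimension at most $5k$ [7], so the VC dimension of the unions must grow linearly. This is a real restriction, since growth of order $m\log m$ occurs for random families [6] and for half spaces in $\mathbb R^4$ [4]. We show that it is the only restriction.

**Main Theorem.** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $\mathcal C$ be a concept class of VC dimension at most $d$, let $m\ge1$ and $K\ge1$, and suppose that for every $j\le m$ the unions of at most $j$ members of $\mathcal C$ have VC dimension at most $Kj$. Then the unions of at most $m$ members of $\mathcal C$ have a compression scheme of size at most $C_dK^6m$.*

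For VC linear formulas, this replaces the finite size in Johnson's compression theorem by a size linear in the length of the disjunction. It also strengthens his theorem on modules from linear VC dimension to linear compression.

### 0.1.1

Much has been proved about compression since [11]. Moran and Yehudayoff [14] gave schemes of size $2^{O(v)}$ for all classes of VC dimension $v$. Cai et al. [3] reached $O(v^2\log^2v)$, which Y. Huang and others reduced to $O(v^2)$; see the account in [8]. There are also bounds that are linear in $v$ but depend on the size of a finite domain [16]. The conjectured bound $O(v)$ is open.

For the $m$-fold unions of a VC linear family, the best bound in terms of VC dimension alone is therefore $O(m^2)$. Compressing the $m$ sets separately uses only $O(m)$ points, but needs $O(m\log m)$ bits to say which points belong together. In a model where the kept points come in a freely chosen order, the order hides this cost. In the unordered model of [7, 11] it must be paid, and by the examples above it cannot always be reduced. Our task is to reduce it whenever the VC dimension permits.

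We do not settle the general conjecture. The theorem is new for $m$ large compared with $d$, and its dependence on $K$ is polynomial rather than linear.

### 0.1.2

Chapter 2 shows that slow growth of VC dimension forces the sets of a family to overlap in large pieces. Chapter 3 uses this to give the decoder a short list of possible groups of points, and then turns these groups into an exact reconstruction.

Several ideas are borrowed. The use of minimax followed by sampling in the dual class is due to Moran and Yehudayoff [14]. We apply it to many sets at once, keeping a separate score for each. A connection between unions and $\varepsilon$-nets appears in [4], and building nets from packings is a standard method [15]. Side information is known to be removable at constant factor cost on finite domains [17, Lemma 50]. We prove the version we need using the coding idea of Kuznetsov and Tsybakov [12].

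# Chapter 1. Introduction

## 1.1 Concept classes and compression schemes

Let $\mathcal C\subseteq\mathcal P(X)$ be a nonempty class. Its members are called *concepts*. Write $\mathcal C^m$ for the class of unions of at most $m$ concepts, including the empty union. If $\mathcal C$ is defined by $\varphi(x;y)$, then apart from $\emptyset$ the class $\mathcal C^m$ is defined by $\bigvee_{i=1}^m\varphi(x;y_i)$. Adding one set changes the VC dimension by at most one.

**Definition.** $\mathcal C$ is *VC linear under disjunctions* if $\mathrm{VC}(\mathcal C^m)=O(m)$. It is *VC linear* if this holds both for $\mathcal C$ and for the class of complements. A theory is VC linear if all its definable families are.

**Definition.** A *sample* of a class $\mathcal D$ is a pair $(P,Q)$ of finite sets such that some member of $\mathcal D$ contains $P$ and misses $Q$. The points of $P$ have label $1$, and those of $Q$ have label $0$. A *compression scheme of size $k$* is a map $\mathrm{ext}$ such that every sample $(P,Q)$ has subsets $P_0\subseteq P$ and $Q_0\subseteq Q$ with
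$$|P_0|+|Q_0|\le k,\qquad P\subseteq \mathrm{ext}(P_0,Q_0)\subseteq X\setminus Q .$$

The *dual class* $\mathcal C^*$ consists of the sets $\{c\in\mathcal C:x\in c\}$ for $x\in X$. We often work with finite multisets, treating repeated copies as different elements. The *trace* of $c$ on a multiset $A$ consists of all elements of $A$ that lie in $c$. Logarithms have base $2$.

## 1.2 Nets and approximations

Let $\mu$ be a finitely supported probability measure. A *$\delta$-net* for a class is a set meeting every member of measure at least $\delta$. A *$\delta$-approximation* is a multiset in which the frequency of every member is within $\delta$ of its measure. We use the following known facts.

**Proposition 1.2.1.** *Let $\mathcal D$ have VC dimension at most $v$, where $v\ge1$, and let $0<\delta\le1$.*

1. *(Sauer's lemma.) For $0<\lambda\le1$, the number of traces of $\mathcal D$ on $n$ elements is at most $\sum_{i\le v}\binom ni\le\lambda^{-v}(1+\lambda)^n$.*
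2. *The $p$-fold unions and the $p$-fold intersections of $\mathcal D$ have VC dimension $O(vp\log 2p)$ [2]. The dual class has VC dimension less than $2^{v+1}$ [1].*
3. *With probability at least $1/2$, a sequence of $O((v/\delta)\log(2/\delta))$ independent draws from $\mu$ is a $\delta$-net [9].*
4. *For an absolute constant $C$ and every integer $t\ge Cv/\delta^2$, the support of $\mu$ contains a $\delta$-approximation of size $t$ [13].*

# Chapter 2. VC linearity

## 2.1 Introduction

In this chapter we draw combinatorial consequences from a bound on the VC dimension of unions. Fix $\mathcal C,d,K,m$ as in the Main Theorem. From now on, constants in $O(\cdot)$ may depend on $d$, but not on $\mathcal C$, $K$ or $m$.

Put $m_1=2^{17}m$. Proposition 1.2.1(2), applied to $\mathcal C^m$, gives $\mathrm{VC}(\mathcal C^{m_1})=O(Km)$. After multiplying $K$ by an absolute constant, we may therefore assume
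$$\mathrm{VC}(\mathcal C^j)\le Kj\qquad\text{for all } j\le m_1. \tag{2.1}$$
Set
$$\theta=2^{-12},\quad \gamma=\theta/16,\quad \lambda=2^\gamma-1,\quad K_1=1+K\log(1/\lambda),\quad s=\frac{16}{\theta}\Bigl(K_1+\frac1\theta\Bigr).$$
Thus $s=\Theta(K)$.

### 2.1.1 Definitions

Let $\alpha$ and $\beta$ be finitely supported nonnegative weights on $X$ and on $\mathcal C$, respectively. Write $\alpha(S)=\sum_{x\in S}\alpha_x$ and $\deg x=\sum_{c\ni x}\beta_c$.

**Definition.** The pair $(\alpha,\beta)$ is *admissible* if $\alpha(c)\le1$ whenever $\beta_c>0$, and $\deg x\le1$ whenever $\alpha_x>0$. Its *mass* $M$, *incidence* $I$ and *overlap* $W$ are
$$M=\sum_x\alpha_x+\sum_c\beta_c,\qquad I=\sum_x\alpha_x\deg x,$$
$$W=\sum_{c,c'}\beta_c\beta_{c'}\,\alpha(c\cap c')\bigl(e^{s\alpha(c\cap c')}-1\bigr).$$
The last sum includes the terms with $c=c'$.

## 2.2 Slow growth forces overlap

**Proposition 2.2.1.** *If an admissible pair has $0<M\le2m$ and $I\ge\theta M$, then $W\ge\theta M/2$.*

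If $W$ were small, a few concepts could cover much of a random set while staying inside it. The next lemma says that this is impossible.

**Lemma 2.2.2.** *Let $A$ be a finite multiset of points and $Y$ a uniformly random subset of $A$. Let $\mathcal F$ be a random list of at most $m_1$ concepts, possibly depending on $Y$, whose traces on $A$ are contained in $Y$. Then*
$$\mathbb E\,\Bigl|A\cap\bigcup\mathcal F\Bigr|\le\gamma|A|+K_1\,\mathbb E|\mathcal F|+1 .$$

*Proof.* Let $\xi$ be the maximum of $|V|-K_1j$ over all $0\le j\le m_1$ and all traces $V$ of $\mathcal C^j$ on $A$ with $V\subseteq Y$. A fixed $V$ lies in $Y$ with probability $2^{-|V|}$. By (2.1) and Sauer's lemma,
$$\mathbb E\,2^{\xi}\le\sum_{j\ge0}2^{-K_1j}\lambda^{-Kj}(1+\lambda)^{|A|}=2^{\gamma|A|+1}.$$
Jensen's inequality gives $\mathbb E\,\xi\le\gamma|A|+1$. Finally, $|A\cap\bigcup\mathcal F|-K_1|\mathcal F|\le\xi$. ∎

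*Proof of Proposition 2.2.1.* Let $Y$ and $Y'$ be independent Poisson samples of intensity $s\alpha$, and let $A$ be their disjoint union. Given $A$, the subset $Y$ is uniformly distributed. Put
$$w_c=e^{s\alpha(c)}\,\mathbf 1[c\cap Y'=\emptyset].$$
Then $\mathbb E\,w_c=1$ and $\mathbb E\,w_cw_{c'}=e^{s\alpha(c\cap c')}$. Given $Y'$, and independently of $Y$, draw a Poisson sample $\mathcal F$ of concepts with intensities $\beta_cw_c$. Every member of $\mathcal F$ misses $Y'$, and $\mathbb E|\mathcal F|\le M$. We estimate $N=\mathbb E|A\cap\bigcup\mathcal F|$ in two ways.

Let $L_x=\sum_{c\ni x}\beta_cw_c$. Given $Y'$, the point $x$ is covered by $\mathcal F$ with probability $1-e^{-L_x}\ge L_x-L_x^2/2$. Moreover,
$$\sum_x\alpha_x\,\mathbb E L_x=I,\qquad \sum_x\alpha_x\,\mathbb E L_x^2=\sum_x\alpha_x(\deg x)^2+W\le I+W .$$
Since $Y$ is independent of $\mathcal F$, it follows that
$$N\ge s(I-W)/2 .$$

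For the upper bound, apply Lemma 2.2.2 conditionally on $A$, replacing $\mathcal F$ by the empty list when $|\mathcal F|>m_1$. That event has probability at most $M/m_1\le\theta/16$ and is independent of $Y$. Its contribution to $N$ is therefore at most $s\theta M/16$. Also $\mathbb E|A|\le2sM$, and $1\le M/\theta$ because $\theta M\le I\le M^2$. Hence
$$N\le2\gamma sM+(K_1+1/\theta)M+s\theta M/16=s\theta M/4 .$$
The two bounds give $I-W\le\theta M/2$, so $W\ge\theta M/2$. ∎

## 2.3 Packings and covers

Set
$$\varepsilon=\frac{\theta}{4s},\qquad \varepsilon^*=\frac{\theta e^{-s}}4,\qquad \Delta=\lceil e^s/\theta\rceil .$$
Then $1/\varepsilon$, $\log(1/\varepsilon^*)$ and $\log\Delta$ are all $O(K)$.

**Lemma 2.3.1.** *Let $A$ be a multiset of $n$ points, and let $\sigma>0$ satisfy $n/\sigma\le2m$. Let $\mathcal R$ be a family of traces of $\mathcal C$ on $A$, each of size between $\sigma$ and $2\sigma$. There are $U\subseteq A$ and $\mathcal G\subseteq\mathcal R$ with*
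$$|U|\le n/16,\qquad|\mathcal G|\le2\Delta n/\sigma,$$
*such that every $R\in\mathcal R$ satisfies*
$$|R\cap U|>|R|/2\qquad\text{or}\qquad|R\cap G|\ge\varepsilon\sigma\ \text{ for some }G\in\mathcal G. \tag{2.2}$$
*The same holds for traces of $\mathcal C^*$ on a multiset of concepts, with $\varepsilon^*$ in place of $\varepsilon$.*

*Proof.* Start with $\mathcal G=\emptyset$. At each stage let $U$ be the set of elements lying in at least $\Delta$ members of $\mathcal G$. As long as some $R$ violates (2.2), add it to $\mathcal G$. No trace is added twice, so the process stops.

When $R$ is added, at least half of its elements are outside $U$. Each element is counted in this way at most $\Delta$ times. Therefore
$$\sum_{G\in\mathcal G}|G|\le2\Delta n,$$
which gives the bound on $|\mathcal G|$.

Suppose that $|U|>n/16$ at the end. At most $n/32$ elements lie in more than $64\Delta$ members of $\mathcal G$. Removing them from $U$ leaves a set $U'$ with $|U'|\ge n/32$. Give each element of $U'$ weight $1/(2\sigma)$, adding the weights of repeated copies. For each $G\in\mathcal G$, give weight $1/(64\Delta)$ to one concept with trace $G$. In the dual case the roles are exchanged, and this second weight goes to one point with trace $G$.

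In both cases we obtain an admissible pair with
$$0<M\le\frac n{2\sigma}+\frac n{32\sigma}\le\frac n\sigma\le2m,\qquad I\ge\frac n{32}\cdot\frac1{2\sigma}\cdot\frac{\Delta}{64\Delta}=\frac{\theta n}{\sigma}\ge\theta M .$$
We show that $W<\theta M/2$, contrary to Proposition 2.2.1.

*Case 1: traces of $\mathcal C$.* Distinct concepts of positive weight satisfy $\alpha(c\cap c')\le\varepsilon/2$, and hence $e^{s\alpha(c\cap c')}-1\le\theta/4$. Also
$$\sum_{c,c'}\beta_c\beta_{c'}\,\alpha(c\cap c')=\sum_x\alpha_x(\deg x)^2\le M .$$
The terms with $c=c'$ contribute at most $e^sM/(64\Delta)\le\theta M/64$ to $W$. Thus $W\le\theta M/4+\theta M/64$.

*Case 2: traces of $\mathcal C^*$.* Let $b(x,x')$ be the total weight of the concepts containing both $x$ and $x'$. Since $e^{su}-1\le e^su$ for $0\le u\le1$,
$$W\le e^s\sum_{c,c'}\beta_c\beta_{c'}\,\alpha(c\cap c')^2=e^s\sum_{x,x'}\alpha_x\alpha_{x'}\,b(x,x')^2 .$$
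Distinct points of positive weight satisfy $b(x,x')\le\varepsilon^*/2$, and
$$\sum_{x,x'}\alpha_x\alpha_{x'}\,b(x,x')=\sum_c\beta_c\,\alpha(c)^2\le M .$$
Treating the terms with $x=x'$ as before, we get
$$W\le e^s\Bigl(\frac{\varepsilon^*}2+\frac1{64\Delta}\Bigr)M\le\frac{\theta M}8+\frac{\theta M}{64}. \qquad ∎$$

The dual case allows us to thin out a cover of high multiplicity.

**Lemma 2.3.2.** *There is a positive integer $\Lambda$, with $\log\Lambda=O(K)$, such that the following holds. Let $c_1,\dots,c_n\in\mathcal C$ with $n\le m$, let $\sigma>0$, and let $S$ be a finite set each of whose points lies in at least $\sigma$ of the $c_i$. Then at most $\Lambda n/\sigma$ of the $c_i$ suffice to cover $S$.*

*Proof.* Let $\nu$ be the bound in Proposition 1.2.1 on the size of $(\varepsilon^*/2)$-nets for $\mathcal C^*$, and put $\Lambda=6\Delta\nu$. We must find a set of indices meeting every $R_x=\{i:x\in c_i\}$, for $x\in S$. We use induction on $n$. If $n=0$, then $S$ is empty.

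For $k\ge0$ put $\sigma_k=2^k\sigma$, and consider the sets $R_x$ with $\sigma_k\le|R_x|<2\sigma_k$. If there are any, then $\sigma_k>1/2$, so the dual case of Lemma 2.3.1 applies and gives $U_k$ and $\mathcal G_k$.

For each $G\in\mathcal G_k$, take an $(\varepsilon^*/2)$-net for the uniform measure on $G$. These nets contain at most $2\Delta\nu n/\sigma_k$ indices, and they meet every $R_x$ satisfying the second alternative of (2.2). Each remaining $R_x$ has more than $\sigma_k/2$ elements in $U_k$. By induction, these sets can be met with at most $2\Lambda|U_k|/\sigma_k\le\Lambda n/(8\sigma_k)$ indices.

Summing over $k$ gives at most $(4\Delta\nu+\Lambda/4)\,n/\sigma\le\Lambda n/\sigma$ indices. ∎

# Chapter 3. Compression Schemes

## 3.1 Introduction

In section 3.2 we compress samples of $\mathcal C^m$ to points and bits. In section 3.3 we remove the bits and obtain the Main Theorem. Section 3.4 gives the consequences for definable families. The notation of Chapter 2 remains in force.

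### 3.1.1 Basic definitions

Fix a linear order on $X$. A *code* is a finite subset of $X$ together with a bit string. Its *cost* is the number of points plus the number of bits.

A list of codes with costs at most $k_1,\dots,k_p$, where each $k_i\ge1$, can be *merged* into one code of cost
$$O\Bigl(\sum_{i=1}^pk_i\log(i+1)\Bigr), \tag{3.1}$$
from which the list can be recovered. To do this, keep the union of the point sets. For each kept point, in order, write the indices of the codes containing it. Then write the $p$ bit strings. All of this is written in self-delimiting form.

We fix the following objects before any sample is given.

* An integer $r=O(1)$ such that $r$ independent draws form a $\frac12$-net for the complements of the members of $\mathcal C^*$ with probability at least $1/2$.
* The class $\mathcal H$ consisting of $\emptyset$ and all intersections of $r$ concepts. Both $\mathcal H$ and its dual have VC dimension $O(1)$.
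* An integer $t=O(K^2)$ such that $\mathcal H$ always has $(\varepsilon/2)$-approximations of size $t$.
* For finite $B$ and $T$, a concept $g(B,T)$ that contains $B$ and misses $T$, if there is one, and an arbitrary concept otherwise.
* For each multiset $A$ of $nt$ points, with $1\le n\le m$, a choice of $U(A)$ and $\mathcal G(A)$ as in Lemma 2.3.1, where $\sigma=t$ and $\mathcal R$ consists of all traces of size exactly $t$.

Let $\mathcal L(A)$ be the family of all subsets of members of $\mathcal G(A)$. Then $|\mathcal L(A)|\le2^{t+1}\Delta n$. This is the decoder's list of possible groups, and its length is linear in $n$.

**Definition.** A *basic code* specifies a multiset $A$ of $nt$ points, finite sets $T_1,\dots,T_r$, and a family $\mathcal B\subseteq\mathcal L(A)$ with $|\mathcal B|\le n$. Its *outputs* are the sets
$$h(B)=\bigcap_{i=1}^rg(B,T_i)\in\mathcal H,\qquad B\in\mathcal B .$$

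The multiplicities in $A$ can be written in unary, and membership in the $T_i$ takes $r$ bits per point. Given $A$, there are at most $(e\,2^{t+1}\Delta)^n$ choices of $\mathcal B$. So a basic code can be written with cost
$$O\Bigl(K^2n+\sum_i|T_i|\Bigr). \tag{3.2}$$

The outputs of a merged code are the outputs of its constituents. One extra bit distinguishes merged codes from basic ones. A code is *safe* for a sample $(P,Q)$ if its points belong to $P\cup Q$ and all its outputs miss $Q$.

## 3.2 Compressibility of Long Disjunctions

**Theorem 3.2.1.** *Every sample $(P,Q)$ of $\mathcal C^m$ has a safe code of cost $O(K^6m)$ whose outputs cover $P$.*

Fix the sample. We first show how to transmit a large part of each of many groups of positive points, without including any negative point.

**Lemma 3.2.2.** *Let $c_1,\dots,c_n$ be concepts missing $Q$, with $1\le n\le m$. For each $j$, let $D_j$ be a multiset of $t$ points of $P\cap c_j$, none of which lies in $c_i$ for $i\ne j$. There is a safe basic code of cost $O(K^2n)$ such that, for at least $n/5$ indices $j$, some output contains at least $\varepsilon t$ elements of $D_j$.*

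*Proof.* Let $A$ be the disjoint union of the $D_j$. The trace of $c_j$ on $A$ is exactly $D_j$. Since $|U(A)|\le nt/16$, at most $n/8$ of the $D_j$ have more than half their elements in $U(A)$. Let $J$ be the set of the other indices. By (2.2), for each $j\in J$ there is $B_j\in\mathcal L(A)$ with $B_j\subseteq D_j$ and $|B_j|\ge\varepsilon t$.

For every $T\subseteq Q$, the concept $g(B_j,T)$ contains $B_j$ and misses $T$, because $c_j$ has these properties. If $Q$ is empty, take all $T_i$ empty and we are done.

Otherwise consider the following finite game. Let $t_0=O(1)$ bound the size of $\frac14$-nets for $\mathcal C$. We choose $T\subseteq Q$ with $|T|\le t_0n$. An opponent chooses points $z_j\in Q$ for $j\in J$. Our loss is the number of $j$ with $z_j\in g(B_j,T)$.

Against a mixed strategy of the opponent, let $T$ be the union of $\frac14$-nets for the distributions of the $z_j$. The expected loss is then at most $|J|/4$. By the minimax theorem, there is a distribution on sets $T$ with
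$$\sum_{j\in J}\ \max_{z\in Q}\ \Pr\bigl[z\in g(B_j,T)\bigr]\le|J|/4 .$$
For at least half of the indices $j\in J$, therefore, every $z\in Q$ is omitted by $g(B_j,T)$ with probability at least $1/2$.

Draw $T_1,\dots,T_r$ independently from this distribution. For each such $j$, the choice of $r$ shows that $h(B_j)$ misses all of $Q$ with probability at least $1/2$. Some draw thus succeeds for at least $|J|/4\ge n/5$ indices. Let $\mathcal B$ consist of the corresponding $B_j$. The cost follows from (3.2). ∎

A second game turns these partial successes into exact covers.

**Lemma 3.2.3.** *Let $c_1,\dots,c_n$ be concepts missing $Q$, with $1\le n\le m$, and let $Z_j\subseteq P\cap c_j$ be nonempty. Suppose every point of $\bigcup_jZ_j$ lies in at most $2\Lambda$ of the $c_i$. There is a safe code of cost $O(K^4\log^2(2K)\,n)$ whose outputs cover at least $\varepsilon n/40$ of the sets $Z_j$ entirely.*

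*Proof.* Put $\kappa=\varepsilon/10$.

*Claim.* For any probability measures $\mu_j$ on the sets $Z_j$, there are a safe code of cost $O(K^3n)$ and sets $h_1,\dots,h_n$, each empty or an output of the code, with $\sum_j\mu_j(h_j)\ge\kappa n$.

Choose $D_j$ in $Z_j$ to be an $(\varepsilon/2)$-approximation of size $t$ to $\mu_j$, for the class $\mathcal H$. Draw an arrow from $j$ to $i\ne j$ if $D_j$ meets $c_i$. All out-degrees are at most $2\Lambda t$. Every subgraph of the underlying graph therefore has a vertex of degree at most $4\Lambda t$, so the graph has a proper coloring with $4\Lambda t+1$ colors.

Apply Lemma 3.2.2 to each nonempty color class, and merge the resulting codes. Since $\log(4\Lambda t+2)=O(K)$, the cost is $O(K^3n)$ by (3.1). For at least $n/5$ indices $j$, some output $h_j$ contains at least $\varepsilon t$ elements of $D_j$. As $h_j\in\mathcal H$, this gives $\mu_j(h_j)\ge\varepsilon/2$. Taking $h_j=\emptyset$ for the other indices proves the claim.

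Now play the following game. We choose a safe code within the cost bound of the claim, together with sets $h_1,\dots,h_n$, each empty or an output. There are finitely many such choices. The opponent chooses points $x_j\in Z_j$, and our gain is the number of $j$ with $x_j\in h_j$. By the claim and the minimax theorem, we have a mixed strategy with
$$\sum_{j=1}^n\ \min_{x\in Z_j}\ \Pr[x\in h_j]\ge\kappa n .$$
At least $\kappa n/2$ of these minima are at least $\kappa/2$.

Make $r'=O(K\log2K)$ independent draws from this strategy, where $r'$ is the bound of Proposition 1.2.1(3) for $(\kappa/2)$-nets of the dual of $\mathcal H$. For each index $j$ just counted, the $r'$ sets drawn as $h_j$ cover $Z_j$ with probability at least $1/2$. The number $r'$ does not depend on $n$, because each $h_j$ is a single member of $\mathcal H$.

Some outcome therefore covers at least $\kappa n/4=\varepsilon n/40$ of the $Z_j$. Merging its $r'$ codes gives cost $O(K^3n\cdot r'\log(r'+1))$, as required. ∎

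*Proof of Theorem 3.2.1.* We proceed in rounds. At the start of a round, the set $P'$ of positive points not yet covered by an output lies in a union of $\ell$ concepts $c_1,\dots,c_\ell$, all missing $Q$. Initially $P'=P$ and $\ell\le m$. If $\ell=0$ we stop.

By Lemma 2.3.2, there is a set $J_0$ of at most $\ell/2$ indices whose concepts cover all points of $P'$ lying in at least $2\Lambda$ of the $c_i$. For $j\notin J_0$ put
$$Z_j=(P'\cap c_j)\setminus\bigcup_{i\in J_0}c_i .$$
Apply Lemma 3.2.3 to the nonempty $Z_j$, if there are any. Then discard every $c_j$, with $j\notin J_0$, for which $Z_j$ is empty or has been covered.

A point of $P'$ in a discarded concept is either covered by an output or lies in some $c_i$ with $i\in J_0$. So the remaining concepts cover the remaining positive points. At least $\varepsilon\ell/80$ concepts have been discarded.

Round $i$ thus starts with at most $(1-\varepsilon/80)^{i-1}m$ concepts, and the process ends with $P$ covered. By (3.1), merging the codes of all rounds costs
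$$O\Bigl(K^4\log^2(2K)\,m\sum_{i\ge1}(1-\varepsilon/80)^{i-1}\log(i+1)\Bigr)=O\bigl(K^5\log^3(2K)\,m\bigr).$$
This is $O(K^6m)$. ∎

## 3.3 Removing the Bits

**Lemma 3.3.1.** *Let $\mathcal D$ be a class on $X$, let $k\ge1$ be an integer, and let $\rho$ map codes to subsets of $X$. Suppose every sample $(P,Q)$ of $\mathcal D$ has a code $(T,w)$ of cost at most $k$, with $T\subseteq P\cup Q$ and $P\subseteq\rho(T,w)\subseteq X\setminus Q$. Then $\mathcal D$ has a compression scheme of size $32k$.*

*Proof.* Put $L=16k$. A *message* is a pair $(J,w)$, where $J\subseteq\{1,\dots,L\}$ has at most $k$ elements and $w$ has at most $k$ bits. There are at most $(16e)^k2^{k+1}\le2^{8k}$ messages. Call a bit string *alternating* if consecutive bits always differ.

We first find a map $F$ from $\{0,1\}^L$ to messages with the following property: for every message $(J,w)$, every assignment of bits to $J$ extends to a non-alternating string $u$ with $F(u)=(J,w)$. Choose the values of $F$ uniformly and independently. An assignment has at least $2^{15k}-2\ge2^{14k}$ non-alternating extensions, so each requirement fails with probability at most $\exp(-2^{6k})$. There are at most $2^{9k}$ requirements, so a suitable $F$ exists.

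List the sample in the order of $X$, and divide it into maximal runs of equal labels.

*Case 1: there are fewer than $2L$ runs.* Keep the first point of each run. The kept labels alternate. Whenever the decoder sees alternating labels, it gives each $x\in X$ the label of the last kept point not exceeding $x$, or $0$ if there is none. This recovers the sample.

*Case 2: there are at least $2L$ runs.* Every second boundary between runs gives a pair of consecutive sample points with opposite labels. There are at least $L$ such pairs, and they are disjoint. Let $(T,w)$ be the code of the sample, and select $L-|T|$ pairs that avoid $T$.

Keep $T$ and one point from each selected pair. The set $J$ of positions that $T$ occupies among these $L$ points does not depend on the choices within the pairs. The labels in positions outside $J$ can be chosen freely. Choose them so that the label string $u$ is non-alternating and $F(u)=(J,w)$. The decoder reads $u$, recovers $T$ and $w$, and returns $\rho(T,w)$. ∎

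*Proof of the Main Theorem.* Let $\rho$ send a code to the union of its outputs. Apply Theorem 3.2.1 and Lemma 3.3.1. ∎

## 3.4 Compressions in VC Linear Theories

In this section the implied constants depend on the family considered.

**Corollary 3.4.1.** *The classes $\mathcal C^m$ have compression schemes of size $O(m)$ if and only if $\mathcal C$ is VC linear under disjunctions. Consequently, a complete theory is VC linear if and only if the $m$-fold disjunctions and conjunctions of each formula have compression schemes of size $O(m)$.*

*Proof.* If $\mathrm{VC}(\mathcal C^m)\le Km$ for all $m$, then $\mathrm{VC}(\mathcal C)\le K$ and the Main Theorem applies. Conversely, a scheme of size $k$ bounds the VC dimension by $5k$ [7]. For conjunctions, pass to complements and exchange the labels. ∎

**Corollary 3.4.2.** *Let $\varphi(x;y)$ be a formula in a module or, more generally, in a reduct of a one-based stable structure. Then the $m$-fold disjunctions and conjunctions of $\varphi$ have compression schemes of size $O(m)$.*

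*Proof.* It suffices to show that $\varphi$ is VC linear. For modules this is [11, Theorem 2.2.1].

In a one-based stable structure, $\varphi$ is a boolean combination of weakly normal relations [10]. Here $\psi(x;y)$ is *weakly normal* if, for some $k$, each point lies in at most $k$ distinct sets of the form $\psi(\cdot\,;b)$. Let $e(b)$ be the set $\psi(\cdot\,;b)$. Let $f_1(a),\dots,f_k(a)$ list the sets of this form that contain $a$, padded with a dummy value. Then
$$\psi(a;b)\iff\bigvee_{i=1}^kf_i(a)=e(b).$$
Hence $\varphi(a;b)\iff\chi(\bar f(a);\bar e(b))$, for a quantifier-free formula $\chi$ in the language of equality and tuples of functions $\bar f,\bar e$, which need not be definable.

Regard the values of these functions as distinct elements of an infinite vector space. Then $\chi$ is a formula in a module, so it is VC linear. The map $\bar f$ carries any set shattered by an $m$-fold disjunction or conjunction of $\varphi$ injectively onto a set shattered by the same combination of $\chi$. So $\varphi$ is VC linear. ∎

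There are also unstable examples. Half spaces in $\mathbb R^3$ are VC linear ([5]; see [11, §2.5]). Thus intersections of $m$ half spaces in $\mathbb R^3$ have compression schemes of size $O(m)$. By the usual lifting to a paraboloid, so do unions of $m$ discs in the plane.

# Chapter 4. Conclusion

For the long disjunctions of a fixed family, linear VC dimension and linear compression are the same property. At other growth rates, the two quantities are polynomially related in the following sense. Suppose $1\le\mathrm{VC}(\mathcal C)\le d$. Let $v(m)$ be the maximum of $\mathrm{VC}(\mathcal C^j)/j$ over $1\le j\le m$, and let $k(m)$ be the corresponding maximum for the least size of a compression scheme. Then
$$v(m)/5\le k(m)\le C_d\,v(m)^6 .$$

## 4.1 Open Problems

We do not know whether the exponent $6$ can be replaced by $1$. The sample compression conjecture would imply that it can, with a constant independent of $d$.

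Johnson's schemes for stable formulas are built from $\varphi$-depth, also known as Littlestone dimension. Ours make no use of it. It remains to decide whether the $m$-fold disjunctions of every stable VC linear formula have depth $O(m)$.

# Bibliography

[1] P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33 (1983).

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989).

[3] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.

[4] M. Csikós, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.* 20 (2019).

[5] D. Dobkin and D. Gunopulos. Concept learning with geometric hypotheses. *Proc. COLT*, 1995.

[6] D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Inform. Process. Lett.* 101 (2007).

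[7] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21 (1995).

[8] S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200.

[9] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987).

[10] E. Hrushovski and A. Pillay. Weakly normal groups. In *Logic Colloquium '85*, North-Holland, 1987.

[11] H. R. Johnson. *Definable Families of Finite Vapnik Chervonenkis Dimension.* Ph.D. thesis, University of Maryland, 2008.

[12] A. Kuznetsov and B. Tsybakov. Coding in a memory with defective cells. *Probl. Peredachi Inf.* 10 (1974).

[13] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62 (2001).

[14] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63 (2016).

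[15] N. Mustafa, K. Dutta and A. Ghosh. A simple proof of optimal epsilon nets. *Combinatorica* 38 (2018).

[16] Length-sensitive sample compression for finite VC classes. arXiv:2612.25653.

[17] Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
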